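# Learning Well-Conditioned Single-Layer ReLU Networks Below the Outlier Floor: Tight Bounds on List Size and Trusted Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each data sample is, with probability $p$, the output of a single-layer ReLU network with Gaussian input, and is otherwise drawn from an arbitrary outlier distribution. The guarantees of Bulusu, Joseph, Gursoy and Varshney for this model have an error floor proportional to $1-p$. We determine the cost of going below the floor.

Assume that the bias is non-negative, the eigenvalues of $WW^{\mathsf T}$ lie in $[1,\kappa]$ for a fixed $\kappa\ge2$, the output dimension is $d\ge20$, and $\lambda=\log(1/p)\le\sqrt d$. Let $\epsilon$ be at most a small constant times $\min\{1,\lambda\}$. With unrestricted computation and enough contaminated samples, the shortest list containing a distribution within total variation distance $\epsilon$ of the truth has size
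$$\exp\Big(\Theta_\kappa\Big(d^2\log\Big(1+\frac{\lambda^2}{d\epsilon^2}\Big)\Big)\Big).$$
For fixed $p$ and $\epsilon$, the exponent is linear in $d$, although the network has order $d^2$ parameters. If also $\epsilon\ge\lambda/\sqrt d$, then $\Theta_\kappa(d\lambda^2/\epsilon^4)$ additional trusted samples are necessary and sufficient to produce a single estimate.

## 1 Introduction

A generative network represents a high-dimensional distribution as the image of a Gaussian vector, and learning it means recovering the network from its outputs. When outliers are mixed with these outputs, several networks explain the data equally well. The error of every estimator then stops decreasing at some floor. We ask how many different networks remain at this floor, and how many clean samples are needed to choose among them.

We first recall what is known for one layer. Wu et al. (2019) learned $\mathrm{ReLU}(Wz+b)$ with $b\ge0$ from clean outputs. Bulusu et al. (2022) allowed each sample to be clean only with probability $p>2/3$. They bound the error in $WW^{\mathsf T}$ by $(\epsilon+1-p)\|W\|_F^2$ and the error in $b$ by $\epsilon\|W\|_F$, under a batch-size condition that limits how small $\epsilon$ can be. Their total variation guarantee requires $\epsilon>\kappa d(1-p)$. Their lower bound of $\Omega(1/(p\epsilon^2))$ samples does not describe the uncertainty that survives unlimited data.

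Robust statistics offers two ways below such a floor: return a list of candidates, or use a few trusted samples (Charikar et al., 2017). Most list-decoding results give short lists with large error, for Gaussian means (Diakonikolas et al., 2018) and covariances (Ivkov, Kothari, 2022). The closest work is that of Chen et al. (2025) on the mean of a Gaussian with identity covariance. For $p\le1/2$, they show that accuracy $\epsilon$ costs a list of size $\exp(\Theta(\lambda^2/\epsilon^2))$ in the worst case over the dimension, and that $O(\lambda^2/\epsilon^4)$ trusted samples suffice. We know of no corresponding tight bound for an unknown covariance, even without the ReLU.

Our contributions are listed below. The first three hold under the assumptions stated in the abstract.

- *Lower bound:* Every valid list has size $\exp(\Omega(H))$, where $H=d^2\log(1+\lambda^2/(d\epsilon^2))$. This holds with zero bias, condition number at most two, and any number of samples (Theorem 2).
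- *Matching algorithm:* An exhaustive-search estimator returns a valid list of size $\exp(O_\kappa(H))$. For fixed $p,\epsilon,\kappa$, it uses $O(d^2\log d)$ samples (Theorem 1).
- *Trusted samples:* For $\epsilon\ge\lambda/\sqrt d$ and enough contaminated data, the optimal number of trusted samples is $\Theta_\kappa(d\lambda^2/\epsilon^4)$ (Corollary 1).
- *Parameter error:* For the same networks, $p>2/3$ and $\epsilon\le\lambda/33$, a floor-free version of the parameter guarantee of Bulusu et al. costs a list of size $\exp(\Theta_\kappa((1-p)^2/\epsilon^2))$ in the worst case over $d$ (Corollary 2).

Thus dimension-free lists are impossible in total variation once the weights are unknown. For well-conditioned networks and $\epsilon\ge\lambda/\sqrt d$, outliers can hide as much information as a perturbation of rank $\lambda^2/\epsilon^2$ carries, and no more, up to constants.

## 2 ReLU Network List Learning Problem

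Let $z$ be a standard Gaussian vector, $y=Wz+b\in\mathbb R^d$ and $x=\mathrm{ReLU}(y)$. The law of $x$ depends only on $\theta=(\Sigma,b)$, where $\Sigma=WW^{\mathsf T}$. We denote it by $P_\theta$. We observe $N$ independent samples from
$$Q=pP_\theta+(1-p)\mathcal D_{\rm out},$$
where $p\in(0,1)$ is known and $\mathcal D_{\rm out}$ is arbitrary. A network $\theta$ is consistent with $Q$ exactly when $pP_\theta\le Q$ as measures. A *trusted* sample is an additional independent draw from $P_\theta$.

**Assumption 1.** *The bias satisfies $b_i\ge0$ for all $i$.*

**Assumption 2.** *The weights satisfy $I\preceq\Sigma\preceq\kappa I$ for a known $\kappa$.*

Let $\mathcal K$ be the set of such $\theta$. The letters $c,C$ denote positive constants that depend only on $\kappa$ and may change between occurrences. We put
$$\lambda=\log\frac1p,\qquad H(\lambda,\epsilon)=d^2\log\Big(1+\frac{\lambda^2}{d\epsilon^2}\Big).$$
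Multiplying either argument by a constant changes $H$ by at most a constant factor.

For a parameter difference $v=(\Delta,\beta)$, let $\Delta^\circ$ be $\Delta$ with its diagonal set to zero, and define
$$|v|^2=\|\Delta\|_F^2+\|\beta\|^2,\qquad |v|_{\rm m}^2=\sum_i(\Delta_{ii}^2+\beta_i^2),\qquad |v|_*=\|\Delta\|_{\rm op}+|v|_{\rm m}.$$
The second quantity measures the change in the single-neuron marginals. Note that $|v|^2=\|\Delta^\circ\|_F^2+|v|_{\rm m}^2$ and $\|\Delta^\circ\|_{\rm op}\le|v|_*$. Distances and diameters refer to $|\cdot|$ unless stated otherwise.

The *Shtarkov sum* of a finite set $T$ of networks (Shtarkov, 1987) is
$$S(T)=\int\max_{\theta\in T}dP_\theta=\max_{(A_\theta)}\sum_{\theta\in T}P_\theta(A_\theta),$$
where $(A_\theta)$ ranges over partitions of $\mathbb R^d$. If all members of $T$ are consistent with one $Q$, then $S(T)\le e^\lambda$. A maximum of non-negative numbers is at least their sum minus their pairwise minima, so
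$$S(T)\ge|T|-\sum_{\{\theta,\theta'\}\subset T}\big(1-\mathrm{TV}(P_\theta,P_{\theta'})\big).\tag{1}$$

## 3 List Estimation Algorithm

The condition $pP_\theta\le Q$ cannot be checked from finitely many samples. We check it only on the partitions that attain the Shtarkov sums of small sets of networks. For a resolution $\rho\le\min\{1,\lambda\}$, set
$$\Lambda=1.2\lambda,\qquad J_0=\big\lceil e^{C_2(1+\Lambda^2/\rho^2)}\big\rceil,\qquad \tau=\frac{\min\{1,\lambda\}}{10J_0},\tag{2}$$
where $C_2\ge1$ is the constant in Proposition 3.

**Algorithm 1: List estimation**

1. Set aside $\lceil6/p\rceil$ pilot samples. Let $\hat Q$ be the empirical distribution of the rest.
2. Consider the networks in $\mathcal K$ whose bias is within $\sqrt{2\kappa d}$ of a pilot sample. Let $\mathcal V\subset\mathcal K$ be a smallest $c\tau$-net of them, with $c\le1$ so small that distance $c\tau$ implies total variation at most $\tau$.
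3. For each $T\subset\mathcal V$ with $|T|\le J_0$, fix a partition attaining $S(T)$. Let $\mathcal A$ be the collection of all cells of these partitions.
4. Let $\hat\Theta=\{\theta\in\mathcal V:\ pP_\theta(A)\le\hat Q(A)+2\tau\text{ for all }A\in\mathcal A\}$.
5. Output a maximal subset of $\hat\Theta$ whose pairwise distances exceed $\rho$.

The algorithm is not computationally efficient. Its purpose is to show that our lower bound is tight.

## 4 Bounds on the List Size

The analysis rests on three propositions. The first compares parameter distance with statistical distance, with no dependence on $d$.

**Proposition 1.** *Let $\theta,\theta'\in\mathcal K$ and $r=|\theta-\theta'|>0$. Then*
$$\mathrm{KL}(P_\theta\|P_{\theta'})\le Cr^2,\qquad c\min\{r,1\}\le\mathrm{TV}(P_\theta,P_{\theta'})\le Cr,\qquad 1-\mathrm{TV}(P_\theta,P_{\theta'})\le C/r^2 .$$

*Proof.* See Section 7. □

The next proposition is the main step. It says that many separated networks cannot hide under one distribution if their differences are spread over many eigendirections.

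**Proposition 2.** *There is $C_1=C_1(\kappa)$ with the following property. Let $J\ge C_1$ and $r>0$. Suppose that $T=\{\theta_1,\dots,\theta_J\}\subset\mathcal K$ satisfies, for all $a\ne a'$,*
$$r\le|\theta_a-\theta_{a'}|\le4r,\qquad|\theta_a-\theta_{a'}|_*\le r/\sqrt{C_1\log J}.$$
*Then $\log S(T)\ge c\min\{r\sqrt{\log J},\ \log J\}$.*

*Proof.* See Section 8. □

Several ideas in this proof have precedents. Chen et al. (2025) enlarge decision regions by Gaussian isoperimetry. Mourtada (2023) relates Shtarkov sums of Gaussian location families to their metric complexity. Talagrand (1992) uses a small operator norm to obtain a Sudakov bound for Gaussian chaos. We also balance the decision regions by offsets, as in Aurenhammer et al. (1998).

The difficulty here is that the rectified likelihood involves high-dimensional orthant probabilities. We avoid it by using quadratic statistics of a smoothed output, and we show that a change of weights shifts them almost deterministically.

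**Proposition 3.** *There is $C_2=C_2(\kappa)\ge1$ with the following property. Let $\Lambda>0$, $0<\rho\le1$ and $J_0=\lceil e^{C_2(1+\Lambda^2/\rho^2)}\rceil$. Suppose that $\Theta\subset\mathcal K$ satisfies $S(T)\le e^\Lambda$ for every $T\subset\Theta$ with $|T|\le J_0$. Then $\Theta$ splits into at most $\exp(CH(\Lambda,\rho)+Cd\Lambda^2)$ parts of diameter at most $\rho$. If $\Lambda\le1/2$, then $\Theta$ has diameter at most $C\Lambda$.*

*Proof.* See Section 9. □

These propositions give the upper bound.

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $\lambda\le\sqrt d$ and $0<\epsilon\le\min\{1,\lambda\}$. Run Algorithm 1 with $\rho=c\epsilon$ on*
$$N\ge\frac{d^2\log(2d/\epsilon)}{\epsilon^2}\,e^{C\lambda^2/\epsilon^2}$$
*samples. Its output has at most $e^{CH(\lambda,\epsilon)}$ entries. With probability at least $0.9$, some entry $\hat\theta$ satisfies $|\hat\theta-\theta|\le\epsilon$ and $\mathrm{TV}(P_{\hat\theta},P_\theta)\le\epsilon$.*

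*Proof.* See Section 10. □

No algorithm can improve the exponent by more than a constant factor, whatever its sample size and running time.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $d\ge20$, $\lambda\le\sqrt d$ and $0<\epsilon\le c_0\min\{1,\lambda\}$. Consider algorithms that use any number of contaminated samples and succeed with probability at least $2/3$, for every $\mathcal D_{\rm out}$ and every network with $b=0$ and $I\preceq\Sigma\preceq2I$.*

1. *If the algorithm outputs at most $L$ distributions, one of which must be within total variation distance $\epsilon$ of $P_\theta$, then $\log L\ge c_0H(\lambda,\epsilon)$.*
2. *If it also receives $n$ trusted samples and must output one distribution within distance $\epsilon$, then $n\ge c_0\,d\min\{d,\lambda^2/\epsilon^2\}/\epsilon^2$.*

*Proof.* See Section 11. □

In the hard instance, the contaminated distribution is itself a ReLU network with orthogonal rows, so the data show no sign of outliers.

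The linear dependence on $d$ in Theorem 1 relies on the outliers being added. Suppose instead that an adversary may move the law by $1-p$ in total variation. By Proposition 1, it can make all zero-bias networks in a ball of radius $c(1-p)$ around $\Sigma=\frac32I$ look identical. A volume argument then forces lists of size $e^{\Omega(d^2)}$ once $\epsilon$ is a small enough multiple of $1-p$.

**Corollary 1.** *Let Assumptions 1 and 2 hold with $\kappa\ge2$. Let $d\ge20$ and $\lambda/\sqrt d\le\epsilon\le c_0\min\{1,\lambda\}$. Given enough contaminated samples, $\Theta_\kappa(d\lambda^2/\epsilon^4)$ trusted samples are necessary and sufficient to learn $P_\theta$ to total variation $\epsilon$ with probability $2/3$.*

We next return to the error measure in Theorem 1 of Bulusu et al. In their range of $p$, we have $1-p\le\lambda\le\frac32(1-p)$.

**Corollary 2.** *Let Assumptions 1 and 2 hold with $\kappa\ge2$. Let $2/3<p<1$ and $0<\epsilon\le\lambda/33$. Require that, with probability $2/3$, a list contain a pair satisfying*
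$$\|\hat\Sigma-WW^{\mathsf T}\|_F\le\epsilon\|W\|_F^2,\qquad\|\hat b-b\|\le\epsilon\|W\|_F .$$
*Given enough samples, size $e^{C\lambda^2/\epsilon^2}$ suffices in every dimension. In dimension $d=\lfloor\lambda^2/(129\epsilon^2)\rfloor$, size $\frac23\,2^{d/8}$ is necessary, even for the second inequality alone.*

In particular, the bias also has a floor of order $(1-p)\|W\|_F$ in the worst case, although none appears in their displayed bound.

Without the ReLU, affine invariance removes both assumptions when $p$ is fixed and $Q$ is known.

**Corollary 3.** *For every distribution $Q$ on $\mathbb R^d$ and $0<\epsilon\le1$, the non-degenerate Gaussians $G$ with $pG\le Q$ can be covered by $e^{C_pH(\lambda,\epsilon)}$ total variation balls of radius $\epsilon$. Here $C_p$ depends only on $p$. Under the conditions of Theorem 2, the choice $Q=\mathcal N(0,2I)$ requires $e^{c_0H(\lambda,\epsilon)}$ balls.*

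*Proof of the corollaries.* See Section 12. □

## 5 Conclusion

For well-conditioned ReLU layers with non-negative bias, we determined up to constants the logarithm of the list size needed below the outlier floor. We also determined the number of trusted samples needed when $\epsilon\ge\lambda/\sqrt d$. We do not know whether the dependence on $\kappa$ or the sign condition on the bias can be removed from the total variation bound. Our contaminated sample size is exponential in $\lambda^2/\epsilon^2$ and is not shown to be optimal. An efficient estimator attaining Corollary 1 also remains open.

## 6 Toolbox

The first two lemmas collect standard facts. We write $\Phi$ for the standard normal distribution function.

**Lemma 1** (Ledoux, Talagrand, 1991; Pisier, 1986; Vershynin, 2018). *Let $z$ be standard Gaussian in a Euclidean space.*

- *(a) If a closed set has probability at least $\Phi(q)$, its $s$-neighborhood has probability at least $\Phi(q+s)$.*
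- *(b) If $f$ is $L$-Lipschitz and $t\ge0$, then $\mathbb P(f(z)>\mathbb Ef+Lt)\le e^{-t^2/2}$.*
- *(c) If $f$ is locally Lipschitz, then $\|f-\mathbb Ef\|_{L^4}\le3\|\nabla f\|_{L^4}$.*
- *(d) (Dual Sudakov.) For any norm $\|\cdot\|'$, the Euclidean unit ball can be covered by $\exp(O((\mathbb E\|z\|')^2/t^2))$ balls of $\|\cdot\|'$-radius $t$.*
- *(e) An $n_1\times n_2$ standard Gaussian matrix has expected operator norm at most $\sqrt{n_1}+\sqrt{n_2}$.*
- *(f) If $y\sim\mathcal N(b+t\beta,\Sigma+t\Delta)$ is non-degenerate and $f$ is smooth with polynomially bounded derivatives, then $\frac d{dt}\mathbb Ef(y)=\beta^{\mathsf T}\mathbb E\nabla f+\frac12\langle\Delta,\mathbb E\nabla^2f\rangle$.*

**Lemma 2** (Tsybakov, 2009; Devroye, Lugosi, 2001).

- *(a) (Fano.) Among $J$ equally likely hypotheses with pairwise KL divergences at most $B$, a test succeeds with probability at most $(B+\log2)/\log J$.*
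- *(b) (Varshamov–Gilbert.) For $d\ge8$, there are at least $2^{d/8}$ points of $\{0,1\}^d$ with pairwise Hamming distance at least $d/8$.*
- *(c) (Minimum distance selection.) If one of $L$ given distributions is within total variation $\epsilon$ of $P$, then $O(\log(2L)/\epsilon^2)$ samples from $P$ suffice to select one within $4\epsilon$, with probability $0.9$.*

Fix a smooth function $\psi$ that vanishes on $(-\infty,0]$, with $0\le\psi'\le1$ and $\psi'=1$ on $[1,\infty)$. We apply it coordinatewise. Since $\psi(x)=\psi(y)$, it is observable. Let $\nu_\theta=\mathbb E_\theta\psi(y)$. Given a base point $\theta_0$ and a symmetric matrix $M$, define
$$F_M(y)=(\psi(y)-\nu_{\theta_0})^{\mathsf T}M(\psi(y)-\nu_{\theta_0}).$$
We need the slightly larger convex class $\mathcal K^+=\{\frac12I\preceq\Sigma\preceq2\kappa I,\ b_i\ge-1\}$.

**Lemma 3.** *Let $\theta_0,\theta,\theta'\in\mathcal K^+$ and $v=\theta-\theta'=(\Delta,\beta)$.*

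- *(a) $\|\nu_\theta-\nu_{\theta'}\|\le C|v|_{\rm m}$.*
- *(b) Let $M$ be any matrix, and let $V=Mz$ or $V=M(\psi(y)-\nu_\theta)$ with $y$ drawn under $\theta$. Then $\mathbb E\|V\|_2^4\le C\|M\|_F^4$ and $\mathbb E\|V\|_4^4\le C\|M\|_{\rm op}^2\|M\|_F^2$.*
- *(c) $\|\Delta^\circ\|_{\rm op}\le4\kappa$, and*
$$\mathbb E_\theta F_{\Delta^\circ}-\mathbb E_{\theta'}F_{\Delta^\circ}\ge c|v|^2-C|\theta-\theta_0|_{\rm m}^2-C|\theta'-\theta_0|_{\rm m}^2 .$$

*Proof.* We differentiate along the segment from $\theta'$ to $\theta$. Put $h_i=\beta_i\psi'+\frac12\Delta_{ii}\psi''$. Lemma 1(f) gives $\dot\nu_i=\mathbb Eh_i(y_i)$, which proves (a).

For (b), let $M_i$ be the $i$-th row. Lemma 1(c) gives $\|V_i\|_{L^4}\le C\|M_i\|$. The first bound follows from Minkowski's inequality, and the second from $\|M_i\|\le\|M\|_{\rm op}$.

For (c), both $\Delta$ and its diagonal have operator norm at most $2\kappa$. Let $\Gamma_\theta$ be the covariance of $\psi(y)$. For $i\ne j$, Lemma 1(f) gives
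$$\dot\Gamma_{ij}=\Delta_{ij}\,\mathbb E[\psi'(y_i)\psi'(y_j)]+\mathrm{Cov}(h_i(y_i),\psi(y_j))+\mathrm{Cov}(\psi(y_i),h_j(y_j)).$$
The density of $(y_i-b_i,y_j-b_j)$ is at least $c$ on $[2,3]^2$, so the expectation is at least $c$. Apply Lemma 1(f) again, now moving the covariance of $y_i$ and $y_j$ from $0$ to $\Sigma_{ij}$. This gives
$$|\mathrm{Cov}(h_i(y_i),\psi(y_j))|\le C(|\beta_i|+|\Delta_{ii}|)\,|\Sigma_{ij}|.$$
Since $\sum_j\Sigma_{ij}^2\le4\kappa^2$, the covariance terms form a matrix of Frobenius norm at most $C|v|_{\rm m}$. Hence
$$\langle\Delta^\circ,\Gamma_\theta-\Gamma_{\theta'}\rangle\ge c\|\Delta^\circ\|_F^2-C\|\Delta^\circ\|_F|v|_{\rm m}\ge c|v|^2-C|v|_{\rm m}^2 .$$
Finally, $\mathbb E_\theta F_M=\langle M,\Gamma_\theta\rangle+(\nu_\theta-\nu_{\theta_0})^{\mathsf T}M(\nu_\theta-\nu_{\theta_0})$. Part (a) and the triangle inequality for $|\cdot|_{\rm m}$ complete the proof. □

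## 7 Proof of Proposition 1

The KL divergence between the Gaussians before the ReLU is
$$\tfrac12\sum_i\big(s_i-\log(1+s_i)\big)+\tfrac12\|\Sigma'^{-1/2}\beta\|^2,$$
where $s_i\ge1/\kappa-1$ are the eigenvalues of $\Sigma'^{-1/2}\Delta\Sigma'^{-1/2}$. This is at most $Cr^2$. Data processing and Pinsker's inequality give the bounds $\mathrm{KL}\le Cr^2$ and $\mathrm{TV}\le Cr$.

For the remaining bounds, we construct a statistic $F(x)$ such that
$$g:=\mathbb E_\theta F-\mathbb E_{\theta'}F\ge cr,\qquad\|F-\mathbb EF\|_{L^4}\le C\ \text{ under both laws}.\tag{3}$$
Let $c_1>0$ be a small constant. If $|v|_{\rm m}\le c_1r$, take $F=F_{\Delta^\circ}/r$ with $\theta_0=\theta'$. Lemma 3(c) bounds $g$. The gradient of $F$ in $z$ has norm at most $C\|\Delta^\circ(\psi(y)-\nu_{\theta'})\|/r$. Lemmas 1(c) and 3 therefore bound the fourth moment.

If $|v|_{\rm m}>c_1r$, let $\eta_i$ be the Wasserstein-1 distance between the two laws of $x_i$. Put $\sigma_i=\sqrt{\Sigma_{ii}}$ and let $\xi\sim\mathcal N(0,1)$. The monotone coupling is optimal in one dimension, and both neurons are active when $\xi>0$. Thus
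$$\eta_i\ge\mathbb E\big[|\beta_i+(\sigma_i-\sigma_i')\xi|\,\mathbb 1(\xi>0)\big]\ge c(|\beta_i|+|\Delta_{ii}|).$$
By Kantorovich duality, there are 1-Lipschitz functions $f_i$ whose expectations differ by $\eta_i$. Then $F=\sum_i\eta_if_i(x_i)/\|\eta\|$ is 1-Lipschitz and has $g=\|\eta\|\ge cr$. This proves (3).

Let $\bar m$ be the midpoint of the two means of $F$. Thresholding at $\bar m$ and applying Chebyshev's inequality gives $1-\mathrm{TV}\le C/r^2$.

Next, put $\mu=P_\theta+P_{\theta'}$ and $h=d(P_\theta-P_{\theta'})/d\mu$. We have $\|h\|_{L^1(\mu)}=2\,\mathrm{TV}$. Comparison with the Hellinger distance gives $\|h\|_{L^2(\mu)}^2\le2\,\mathrm{KL}\le Cr^2$. By Hölder's inequality,
$$g=\int(F-\bar m)h\,d\mu\le\|F-\bar m\|_{L^4(\mu)}\|h\|_{L^1(\mu)}^{1/2}\|h\|_{L^2(\mu)}^{1/2}\le C(1+g)\sqrt{r\,\mathrm{TV}}.$$
Hence $\mathrm{TV}\ge cr/(1+r)^2$. Together with $1-\mathrm{TV}\le C/r^2$, this gives $\mathrm{TV}\ge c\min\{r,1\}$. □

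## 8 Proof of Proposition 2

Put $\delta=r/\sqrt{C_1\log J}$. We choose $C_1$ last, sufficiently large in terms of $\kappa$. Steps 1–3 treat $r\ge J^{-2}$ and require only $T\subset\mathcal K^+$. Step 4 treats smaller $r$.

Couple the networks by $y_a(z)=\Sigma_a^{1/2}z+b_a$, and write $\mathbb E_a$ and $\nu_a$ for quantities under $\theta_a$. Use the base point $\theta_0=\theta_1$, and define
$$f_a=F_{(\Sigma_a-\Sigma_1)^\circ},\qquad f_{aa'}=f_a-f_{a'}=F_{(\Sigma_a-\Sigma_{a'})^\circ}.$$
By Lemma 3(c), there is $\gamma=\gamma(\kappa)>0$ such that, for $a\ne a'$,
$$\mathbb E_af_{aa'}-\mathbb E_{a'}f_{aa'}\ge cr^2-C\delta^2\ge6\gamma r^2.\tag{4}$$

**Step 1: Changing the network shifts each statistic almost deterministically.** Fix $a\ne a'$ and let $Z=f_{aa'}(y_a)-f_{aa'}(y_1)$. We show that
$$\mathbb P(|Z-\mathbb EZ|>\gamma r^2)\le e^{-cr^2/\delta^2}.\tag{5}$$

The matrix $M=(\Sigma_a-\Sigma_{a'})^\circ$ satisfies $\|M\|_F\le4r$ and $\|M\|_{\rm op}\le\min\{\delta,4\kappa\}$. The matrix $D=\Sigma_a^{1/2}-\Sigma_1^{1/2}$ solves $\Sigma_a^{1/2}D+D\Sigma_1^{1/2}=\Sigma_a-\Sigma_1$, so
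$$D=\int_0^\infty e^{-t\Sigma_a^{1/2}}(\Sigma_a-\Sigma_1)e^{-t\Sigma_1^{1/2}}\,dt .$$
It follows that $\|D\|_F\le4r$ and $\|D\|_{\rm op}\le\delta$. Define
$$e=y_a-y_1=Dz+b_a-b_1,\qquad u=\psi(y_a)-\psi(y_1),\qquad w=M(\psi(y_a)+\psi(y_1)-2\nu_1).$$
Then $Z=u^{\mathsf T}w$. The means of $e$ and $w$ have norm at most $C\delta$, by Lemma 3(a). By Lemma 3(b) and Markov's inequality, there is a closed set $G$ of probability at least $3/4$ on which
$$\|e\|_2,\ \|w\|_2\le Cr,\qquad\|e\|_4,\ \|w\|_4\le C\sqrt{\delta r}.$$

Let $z'\in G$ and $\|z-z'\|\le t$. We have $\|u(z)\|\le\|e(z)\|\le Cr+\delta t$ and $\|w(z)-w(z')\|\le C\delta t$. The scalar function $\psi(y+e)-\psi(y)$ is 1-Lipschitz in $e$ and $C|e|$-Lipschitz in $y$. Therefore
$$|u_i(z)-u_i(z')|\le|e_i(z)-e_i(z')|+C|e_i(z')|\,|y_{1,i}(z)-y_{1,i}(z')|.$$
Hölder's inequality now gives
$$|(u(z)-u(z'))^{\mathsf T}w(z')|\le\delta t\,\|w(z')\|_2+Ct\,\|e(z')\|_4\|w(z')\|_4\le C\delta rt .$$
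Combining these bounds,
$$|Z(z)-Z(z')|\le C(\delta rt+\delta^2t^2).$$

Let $m_Z$ be a median of $Z$. The sets $G\cap\{Z\le m_Z\}$ and $G\cap\{Z\ge m_Z\}$ each have probability at least $1/4>\Phi(-1)$. By Lemma 1(a), for all $t\ge0$,
$$\mathbb P\Big(|Z-m_Z|>C\big(\delta r(t+1)+\delta^2(t+1)^2\big)\Big)\le e^{-t^2/2}.$$
Integrating gives $|\mathbb EZ-m_Z|\le C\delta r$. Taking $t$ to be a small constant times $r/\delta$ proves (5).

**Step 2: Balanced regions in the latent space.** Let $M_a=(\Sigma_a-\Sigma_1)^\circ$. The function $\|M_a(\psi(y_1)-\nu_1)\|$ has mean at most $Cr$ and is $C\delta$-Lipschitz in $z$. By Lemma 1(b), it is at most $2Cr$ on a set $G_a$ of probability at least $1-e^{-cr^2/\delta^2}$.

The identity $s^{\mathsf T}Ms-s'^{\mathsf T}Ms'=(s-s')^{\mathsf T}M(s+s')$ shows that $z\mapsto f_a(y_1(z))$ is $C_3r$-Lipschitz on $G_a$, for a constant $C_3=C_3(\kappa)$. Let $Y_a$ be a $C_3r$-Lipschitz extension of this restriction to all of $\mathbb R^d$.

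Consider the convex function of $\omega\in\mathbb R^J$ given by
$$\mathbb E\max_a(Y_a+\omega_a)-\frac1J\sum_a\omega_a .$$
It is unchanged by adding a constant to all coordinates, and it tends to infinity on $\{\sum_a\omega_a=0\}$. Hence it has a minimizer $\omega$. Let $B_a$ be the closed set on which $Y_a+\omega_a$ attains the maximum. The right derivative in $\omega_a$ equals $\mathbb P(B_a)-1/J$, so
$$\mathbb P(B_a)\ge1/J\quad\text{for every }a.$$
Put $s=\gamma r/(2C_3)$. On the $s$-neighborhood of $B_a$,
$$Y_a-Y_{a'}\ge\omega_{a'}-\omega_a-\gamma r^2\quad\text{for all }a'.\tag{6}$$

**Step 3: Disjoint regions in the output space.** Define
$$t_{aa'}=\tfrac12(\mathbb E_af_{aa'}+\mathbb E_{a'}f_{aa'})-\mathbb E_1f_{aa'}+\omega_{a'}-\omega_a,$$
$$R_a=\{x:f_{aa'}(x)>t_{aa'}\text{ for all }a'\ne a\}.$$
Both $f_{aa'}$ and $t_{aa'}$ are antisymmetric in the indices, so the sets $R_a$ are disjoint.

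Suppose that $z$ lies in the $s$-neighborhood of $B_a$ and in every $G_{a'}$, and that it avoids the event in (5) for every $a'\ne a$. By (6) and then (4),
$$f_{aa'}(y_a(z))\ge\omega_{a'}-\omega_a+\mathbb E_af_{aa'}-\mathbb E_1f_{aa'}-2\gamma r^2\ge t_{aa'}+\gamma r^2 .$$
Thus $\mathrm{ReLU}(y_a(z))\in R_a$. Define $q$ by $\Phi(-q)=1/J$, so that $q\ge c\sqrt{\log J}$. Lemma 1(a) and a union bound give
$$S(T)\ge\sum_aP_{\theta_a}(R_a)\ge J\,\Phi(-q+s)-2J^2e^{-cr^2/\delta^2}.$$
The last term is at most $J^{-3}$ when $C_1$ is large.

Put $s'=\min\{s,q\}$. Shifting the variable in the Gaussian integral gives
$$\Phi(-q+s')\ge e^{qs'-s'^2/2}\,\Phi(-q)\ge e^{qs'/2}/J .$$
Let $\zeta=qs'/4\ge c\min\{r\sqrt{\log J},\log J\}$. Since $r\ge J^{-2}$ and $J\ge C_1$, we have $\zeta\ge J^{-3}$. Therefore $S(T)\ge e^{2\zeta}-\zeta\ge e^\zeta$, as required.

**Step 4: Small separations.** Let $T\subset\mathcal K$ and $r<J^{-2}$. Put $t=1/(J^2r)>1$ and $\theta_a'=\theta_1+t(\theta_a-\theta_1)$. The dilated family $T'$ lies in $\mathcal K^+$ and satisfies the hypotheses with $J^{-2}$ in place of $r$. Steps 1–3 give
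$$S(T')-1\ge cJ^{-2}\sqrt{\log J}.\tag{7}$$

Let $\phi_\sigma$ be the Gaussian density with parameter $\theta_1+\sigma v$, where $v=\theta_a-\theta_1=(\Delta,\beta)$ and $0\le\sigma\le t$. At the current parameter, put $A=\Sigma^{-1/2}\Delta\Sigma^{-1/2}$, $\mu=\Sigma^{-1/2}\beta$ and $z=\Sigma^{-1/2}(y-b)$. Direct differentiation gives
$$\partial_\sigma\log\phi_\sigma=\tfrac12(z^{\mathsf T}Az-\operatorname{tr}A)+\mu^{\mathsf T}z,\qquad\partial_\sigma^2\log\phi_\sigma=\tfrac12\|A\|_F^2-\|Az+\mu\|^2 .$$
Hence $\|\partial_\sigma^2\phi_\sigma\|_1\le C|v|^2$, and Taylor's theorem yields
$$\|\phi_t-\phi_0-t(\phi_1-\phi_0)\|_1\le Ct^2|v|^2\le CJ^{-4}.$$
Applying the ReLU does not increase the total variation norm of a signed measure. Taking the pointwise maximum over $a$ and integrating, we obtain
$$S(T')-1\le t\,(S(T)-1)+CJ^{-3}.$$
With (7), this gives $S(T)-1\ge cr\sqrt{\log J}$. The right side is at most one, so $\log S(T)\ge\frac c2r\sqrt{\log J}$. □

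## 9 Proof of Proposition 3

**Initial split.** Suppose that $\Lambda\le1/2$. Two networks have Shtarkov sum $1+\mathrm{TV}$, so any two members of $\Theta$ satisfy $\mathrm{TV}\le e^\Lambda-1\le\min\{2\Lambda,0.65\}$. By Proposition 1, their distance is first bounded by $C$ and then by $C\Lambda$.

Suppose that $\Lambda>1/2$, and let $J_1=\lceil2e^\Lambda\rceil$. By (1) and Proposition 1, any $J_1$ networks at pairwise distance at least $C\sqrt{J_1}$ have Shtarkov sum greater than $J_1/2\ge e^\Lambda$. Hence $\Theta$ splits into fewer than $J_1$ parts of diameter at most $Ce^{\Lambda/2}$.

**Halving the diameter.** Consider a part of diameter at most $4r$, where $r>\rho/4$. Let
$$J=\big\lceil\exp\big(C(1+\Lambda+\Lambda^2/r^2)\big)\big\rceil,$$
with $C$ so large that $J\ge C_1$ and the lower bound in Proposition 2 exceeds $\Lambda$. For large $C_2$, both $J$ and $J_1$ are at most $J_0$.

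By Lemma 1(e), a standard Gaussian element of the parameter space has expected $|\cdot|_*$-norm at most $4\sqrt d$. Lemma 1(d) therefore splits our part into $e^{Cd\log J}$ pieces of $|\cdot|_*$-diameter at most $r/\sqrt{C_1\log J}$. By Proposition 2, no piece contains $J$ points at pairwise distance at least $r$. Each piece thus splits into fewer than $J$ sets of diameter at most $2r$.

A volume argument achieves the same halving with $e^{Cd^2}$ sets. Consequently, one halving increases the logarithm of the number of parts by at most
$$C\min\big\{d^2,\ d(1+\Lambda+\Lambda^2/r^2)\big\}.\tag{8}$$

**Summing over scales.** We halve until the diameter is at most $\rho$. If $\Lambda>1/2$, there are at most $C\Lambda$ scales with $r>1$. Together with the initial split, they contribute at most $Cd\Lambda^2$.

At all other scales, either $\Lambda\le1/2$ and $r\le C\Lambda$, or $\Lambda>1/2$ and $r\le1$. In both cases $1+\Lambda\le C\Lambda^2/r^2$. By (8), these scales contribute at most
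$$Cd^2\sum_{j\ge0}\min\Big\{1,\ \frac{16\Lambda^2}{4^jd\rho^2}\Big\}\le CH(\Lambda,\rho).\qquad\square$$

## 10 Proof of Theorem 1

**List size.** Let $T\subset\hat\Theta$ with $|T|\le J_0$. Summing the inequalities in step 4 over the partition chosen for $T$ gives
$$pS(T)\le1+2J_0\tau\le1+\lambda/5 .$$
Hence $S(T)\le e^\Lambda$, and Proposition 3 applies to $\hat\Theta$. The output has at most one point in each part. Since $\lambda^2\le d$ and $\epsilon\le1$, we have $d\lambda^2\le CH(\lambda,\epsilon)$. This proves the size bound.

**Accuracy.** Since $b\ge0$, a clean sample satisfies $\|x-b\|\le\|Wz\|$. By Markov's inequality, each pilot sample is within $\sqrt{2\kappa d}$ of $b$ with probability at least $p/2$. Some pilot sample has this property except with probability $e^{-3}<0.05$. In that case, $\mathcal V$ contains a point $\tilde\theta$ within $\tau$ of $\theta$, both in parameter distance and in total variation.

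Condition on the pilot samples. A volume bound gives
$$\log|\mathcal V|\le\log\lceil6/p\rceil+Cd^2\log(d/\tau),\qquad\log|\mathcal A|\le CJ_0\log(2|\mathcal V|).$$
By Hoeffding's inequality, $C\log(2|\mathcal A|)/\tau^2$ further samples ensure $|\hat Q(A)-Q(A)|\le\tau$ for all $A\in\mathcal A$, with probability $0.95$. By (2), the stated $N$ is enough. On this event,
$$pP_{\tilde\theta}(A)\le Q(A)+\tau\le\hat Q(A)+2\tau\quad\text{for all }A\in\mathcal A,$$
so $\tilde\theta\in\hat\Theta$.

Some output point is within $\rho$ of $\tilde\theta$. Also, $\tau\le\rho$ because $J_0\ge\lambda/\rho$. This output point is therefore within $2\rho$ of $\theta$. Proposition 1 completes the proof when the constant in $\rho=c\epsilon$ is small enough. □

## 11 Proof of Theorem 2

All constants in this section are absolute, since we take $\kappa=2$.

**A common contaminated distribution.** Let $0\preceq A\preceq I/2$ with $\operatorname{tr}A\le\lambda$, and put $\theta_A=(2(I-A),0)$. The density ratio of $\mathcal N(0,2(I-A))$ to $\mathcal N(0,2I)$ is at most
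$$\det(I-A)^{-1/2}\le e^{\operatorname{tr}A}\le1/p .$$
This domination is preserved by the ReLU. Thus $pP_{\theta_A}\le Q:=P_{(2I,0)}$. With $\mathcal D_{\rm out}=(Q-pP_{\theta_A})/(1-p)$, the contaminated samples have law $Q$ for every such $A$.

**A packing.** By Proposition 1, we can take $\rho=C\epsilon$ so that parameter distance at least $\rho$ implies total variation greater than $2\epsilon$. For small $c_0$, we have $160\rho\le\min\{1,\lambda\}$. Put
$$X=\frac{\lambda^2}{(80\rho)^2},\qquad k=\min\{\lfloor d/2\rfloor,\lfloor X\rfloor\},\qquad t_0=\frac1{40}\sqrt{k/X}.$$
Then $X\ge4\max\{1,\lambda\}$. Since $d\ge20$ and $\lambda\le\sqrt d$, we obtain $k\ge\max\{1,2\lambda\}$.

Fix $t\in[t_0,1/40]$, and let $\alpha=\rho/(t\sqrt k)$, so that $\alpha\le\lambda/(2k)\le1/4$. For $B\in\mathbb R^{(d-k)\times k}$ with $\|B\|_{\rm op}\le1$, define
$$A_B=\alpha\begin{pmatrix}I_k\\B\end{pmatrix}\begin{pmatrix}I_k\\B\end{pmatrix}^{\mathsf T}.$$
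This matrix is positive semidefinite, has rank $k$, and has operator norm at most $2\alpha$. It is therefore admissible in the previous step. Its off-diagonal block shows that $\|A_B-A_{B'}\|_F\ge\alpha\|B-B'\|_F$.

Draw $B$ as a standard Gaussian matrix divided by $4\sqrt d$. By Lemma 1(e) and Markov's inequality, $\|B\|_{\rm op}\le1$ with probability at least $1/2$. Let $D=k(d-k)\ge dk/2$. Bounding the density by its maximum, a ball of radius $R$ in $\mathbb R^D$ has standard Gaussian measure at most $(eR^2/D)^{D/2}$. Taking $R=4t\sqrt{dk}$, we see that $B$ falls in any given Frobenius ball of radius $t\sqrt k$ with probability at most $(10t)^D$.

A maximal $t\sqrt k$-separated subset of $\{\|B\|_{\rm op}\le1\}$ therefore has size
$$J\ge\tfrac12(10t)^{-D}\ge(20t)^{-dk/2}\ge2^{10}.\tag{9}$$
The corresponding $J$ networks are $\rho$-separated, so their pairwise total variation distances exceed $2\epsilon$. We choose the true network uniformly among them.

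**Part 1.** Take $t=t_0$. Then (9) gives $\log J\ge\frac{dk}4\log(4X/k)$. Treating the cases $k=\lfloor d/2\rfloor$ and $k=\lfloor X\rfloor$ separately,
$$\log J\ge\frac{d^2}{12}\log\Big(1+\frac Xd\Big)\ge cH(\lambda,\epsilon).$$
The data are independent of the true network, and each list entry is within $\epsilon$ of at most one of the $J$ networks. The success probability is thus at most $L/J$. Hence $L\ge2J/3\ge\sqrt J$.

**Part 2.** Take $t=1/40$. Then $\log J\ge\frac{dk}2\log2$ and $\|A_B\|_F\le2\alpha\sqrt k=80\rho$. By Proposition 1, the pairwise KL divergences for $n$ trusted samples are at most $Cn\epsilon^2$. The contaminated samples add nothing to them. An estimate within $\epsilon$ identifies the network, so Lemma 2(a) gives
$$\frac23\le\frac{Cn\epsilon^2+\log2}{\log J}.$$
Since $\log J\ge10\log2$, we conclude that $n\ge cdk/\epsilon^2\ge cd\min\{d,\lambda^2/\epsilon^2\}/\epsilon^2$. □

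## 12 Proofs of the Corollaries

**Corollary 1.** The hypotheses imply $\lambda\le\sqrt d$ and $\lambda^2/\epsilon^2\le d$. The lower bound is therefore Part 2 of Theorem 2. For the upper bound, apply Theorem 1 with accuracy $\epsilon/4$, followed by Lemma 2(c), and use $H(\lambda,\epsilon)\le d\lambda^2/\epsilon^2$. □

**Corollary 2.** Since $\|W\|_F^2\ge d$, it is enough to achieve $|\hat\theta-\theta|\le\epsilon\sqrt d$. Apply Theorem 1 with accuracy $\epsilon'=\min\{\epsilon\sqrt d,\lambda\}$. Here $\Lambda=1.2\lambda<1/2$, so $\hat\Theta$ has diameter at most $C\lambda$ by Proposition 3.

If $\epsilon\sqrt d$ exceeds a sufficiently large constant times $\lambda$, any single output point suffices. Otherwise $\epsilon'\ge c\epsilon\sqrt d$, and the logarithm of the list size is at most $Cd\lambda^2/\epsilon'^2\le C\lambda^2/\epsilon^2$.

For the lower bound, put $\alpha=\lambda/2$. For $v\in\{0,1\}^d/\sqrt d$, let
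$$\Sigma_v=2(I-\alpha vv^{\mathsf T}),\qquad b_v=\sqrt2\,\alpha v\ge0 .$$
The density ratio of $\mathcal N(\mu,1-s)$ to $\mathcal N(0,1)$ has maximum $(1-s)^{-1/2}e^{\mu^2/(2s)}$. Apply this in direction $v$, with $\mu=\alpha\|v\|$ and $s=\alpha\|v\|^2$. The ratio of $\mathcal N(b_v,\Sigma_v)$ to $\mathcal N(0,2I)$ is then at most $e^{3\alpha/2}\le1/p$. All these networks are consistent with the distribution $Q$ of Section 11.

The stated dimension is at least $8$. Lemma 2(b) gives $2^{d/8}$ such networks with
$$\|b_v-b_{v'}\|\ge\lambda/4>2\epsilon\sqrt{2d}.$$
Since $\|W\|_F\le\sqrt{2d}$, each list entry serves at most one of them. The averaging argument of Section 11 finishes the proof. □

**Corollary 3.** Let $J_1=\lceil2/p\rceil$. By (1), applied to Gaussians, no $J_1$ consistent Gaussians have all pairwise overlaps $1-\mathrm{TV}$ below $1/J_1$. We can thus form fewer than $J_1$ groups, each with a center that has overlap at least $1/J_1$ with every member.

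If two univariate Gaussians have standard deviations $\sigma$ and $\sigma'\ge K\sigma$, their overlap is at most $1/K+1/\sqrt K$. To see this, use the interval of half-width $\sqrt K\sigma$ around the narrower mean. Applying this bound in every direction, we can map each group linearly so that all its covariances have spectrum in $[1,\kappa]$, with $\kappa$ depending only on $p$.

Any finite subset of a group can then be translated to have non-negative means. Applying the ReLU can only decrease its Shtarkov sums. Proposition 3, with $\Lambda=\lambda$ and $\rho=c\epsilon$, therefore bounds the size of every $2\rho$-separated subset by $\exp(C_pH(\lambda,\epsilon)+C_pd\lambda^2)$.

The second term is absorbed because $H(\lambda,\epsilon)\ge d\log(1+\lambda^2)$. The Gaussian KL bound in Section 7 turns a maximal separated subset into a total variation cover.

For the lower bound, the Gaussians constructed in Section 11 are consistent with $\mathcal N(0,2I)$. Their total variation distances are at least those of their rectifications. □
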